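# FDR control and optimal FDP bounds for conformal motif prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchard et al. (2024) show that conformal link prediction controls the FDR of predicted edges in an arbitrary graph. We ask whether the same calibration set of false edges can certify predicted *motifs*, such as triangles, paths or cliques, made of up to $k$ unobserved edges. We give a uniform FDP bound and an FDR controlling procedure, valid in finite samples for any graph, any learner, any overlaps between motifs and unknown sampling rates. Up to the usual null proportion factor, the bound is within $\varepsilon$ of the true FDP once the effective number of discoveries exceeds $\exp(C(k\log^2(1/\varepsilon))^{1/3})$. We prove that no method can improve on this exponent, except for the constant. With fewer than $\exp(ck^{1/3})$ true motifs, FDR control can rule out all nontrivial power.

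## 1 Introduction

Take a graph in which each pair of nodes is known to be a true edge, known to be a false edge, or unobserved. The procedure of Marandon (2023) hides some of the known false edges from a learner, and compares their scores with those of the unobserved pairs. Blanchard et al. (2024) proved that, under double standard sampling, it controls the False Discovery Rate (FDR) whatever the graph. They also bounded the False Discovery Proportion (FDP) uniformly over thresholds.

Predicted edges are often assembled into larger claims: these proteins form a complex, or these reactions form a pathway. One false edge makes such a claim false, and a guarantee on edges does not carry over. For instance, if the true graph has no triangle, every triangle closed by predicted edges is false, however small the FDP of the edges. Nor can the conformal argument be repeated on motifs. The calibration set consists of edges, and a false motif may contain any number of false edges.

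We show that the calibration edges are nevertheless sufficient, and we determine the price of the motif size $k$. Theorem 1 gives a uniform FDP bound and FDR control in finite samples. Theorem 4 shows that, with $r$ disjoint discoveries, the bound has accuracy

$$\exp\big(-c(\log r)^{3/2}/\sqrt k\big)$$

when $\log r\le k$, and a nearly parametric accuracy when $k$ is fixed. Theorem 5 gives a matching lower bound, which also covers methods that know the sampling rates and use all of the observed data. In the worst case, the FDP of disjoint motifs can thus be certified with vanishing error exactly when $k=o(\log^3 r)$.

Our bound is built on the smoothed Good–Toulmin estimator of Orlitsky et al. (2016). We know of no earlier finite-sample, distribution-free FDR or FDP guarantee for motifs in this model, nor of an earlier lower bound.

Section 2 describes the model and the procedure. Section 3 proves the guarantees, and Section 4 the lower bounds. Section 5 compares our results with the literature, notably with the work of Polyanskiy et al. (2017) on population recovery.

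## 2 Conformal motif prediction

### 2.1 Model and notation

Let $A^*=(A^*_e)$ be the adjacency matrix of the complete network, indexed by ordered or unordered node pairs $e$, and let $X$ be covariates. The law of $(A^*,X)$ is arbitrary. Given $(A^*,X)$, pairs are observed independently, with probability $w_1$ if $A^*_e=1$ and $w_0$ if $A^*_e=0$. The rates $w_0,w_1\in(0,1)$ are unknown. Write $\mathcal D^1$ and $\mathcal D^0$ for the observed true and false edges, and $\mathcal D_{\rm test}$ for the unobserved pairs.

Fix $\rho\in(0,1]$, and put each element of $\mathcal D^0$ in the calibration set $\mathcal D_{\rm cal}$ independently with probability $\rho$. This is the calibration set of Blanchard et al. (2024), with a binomial size. Set

$$\ell=|\mathcal D_{\rm cal}|,\qquad m=|\mathcal D_{\rm test}|,\qquad \theta=\frac{1-w_0}{\rho w_0},\qquad q=\frac{\theta}{1+\theta}.$$

The learner sees $Z_{\rm train}=(X,\mathcal D^1,\mathcal D^0\setminus\mathcal D_{\rm cal})$. It therefore knows the set $\mathcal D_{\rm cal}\cup\mathcal D_{\rm test}$ of *masked* pairs, but not how that set is split. It returns a ranked list $K_1,\dots,K_M$ of *motifs*, which are nonempty sets of at most $k$ masked pairs. Motifs may overlap or coincide. A subgraph that also uses observed true edges is represented by its masked pairs. A motif is *true* if all its pairs are true edges, and *false* otherwise.

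We use the following notation.

- $j_a$ is the unknown number of false edges in $K_a$, and $h_a=|K_a\cap\mathcal D_{\rm cal}|$.
- $N_i(t)=|\{a\le t:h_a=i\}|$.
- $R(t)=\{a\le t:h_a=0\}$ consists of those of the first $t$ motifs that the data do not refute, and $V(t)$ is the number of false motifs in $R(t)$.

For a selection $R\subset\{1,\dots,M\}$, let

$$\mathrm{FDP}(R)=\frac{|\{a\in R:j_a\ge1\}|}{1\vee|R|},\qquad \mathrm{TDP}(R)=\frac{|\{a\in R:j_a=0\}|}{1\vee|\{a\le M:j_a=0\}|}.$$

The FDR and the true discovery rate (TDR) are their expectations. Link prediction is the case $k=1$.

### 2.2 Conformal motif prediction procedure

Suppose first that $\theta$ is known. The conformal estimate $\theta N_1(t)$ of $V(t)$ has conditional mean $\sum_{a\le t}j_aq^{j_a}$, by Lemma 2 below. It counts a false motif once for each of its false edges, so it can be $k$ times too large. The inclusion–exclusion sum $\theta N_1-\theta^2N_2+\cdots$ is unbiased. However, a false motif then contributes $q^{j_a}$ to the mean and has an error of variance $\theta^{j_a}$, a ratio that can reach $(1+\theta)^k$.

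Following Orlitsky et al. (2016), we average this sum over a Poisson truncation point. For an integer $\lambda\ge1$, let $\tau_i=P(\mathrm{Poisson}(\lambda)\ge i)$. For $x\ge0$, let

$$\widehat V_{\lambda,x}(t)=\sum_{i=1}^k(-1)^{i-1}\tau_ix^iN_i(t),\qquad \Sigma_{\lambda,x}(t)=\sum_{i=0}^k\tau_i^2x^{2i}N_i(t),\qquad B_{\lambda,x}=\max_{0\le i\le k}\tau_ix^i.$$

The unknown $\theta$ is replaced by the upper confidence bound $\bar\theta$ defined by

$$\frac1{1+\bar\theta}=\left(\frac{\ell}{\ell+m}-\sqrt{\frac{\log(2/\delta)}{2(\ell+m)}}\right)_+.\tag{1}$$

When $w_0$ is known, we take $\bar\theta=\theta$ instead.

To handle overlaps, go through the list and give each motif a *colour*: the least positive integer not given to an earlier motif that intersects it. Let $\chi(t)$ be the number of colours among the first $t$ motifs, rounded up to a power of two. For disjoint motifs, $\chi(t)=1$. If each masked pair lies in at most $\Delta$ of the first $t$ motifs, then $\chi(t)\le2k\Delta$. Sharing nodes or observed edges has no cost.

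For integers $\lambda,u\ge1$, define

$$L_{\lambda,u}(t)=\log(2e/\delta)+2\log\big((\lambda+1)(u+1)(2+\log_2\chi(t))\big),$$

$$U_{\lambda,u}(t)=\max_{0\le x\le\bar\theta}\widehat V_{\lambda,x}(t)+2^{-u}\Sigma_{\lambda,\bar\theta}(t)+2^u\chi(t)L_{\lambda,u}(t).$$

Our FDP bound is

$$\overline{\mathrm{FDP}}(t)=1\wedge\inf\left\{e^{-\lambda/2}+\frac{U_{\lambda,u}(t)}{1\vee|R(t)|}\ :\ \lambda,u\ge1,\ 2^u\ge2B_{\lambda,\bar\theta}\right\},\tag{2}$$

with value $1$ if $\bar\theta=\infty$. Since (2) optimizes over $\lambda$ and $u$, neither has to be tuned.

> **Algorithm 1: Conformal motif prediction**
>
> Input: the observed graph, a learner, $\rho$, and levels $0<\delta<\alpha<1$.
>
> 1. Draw $\mathcal D_{\rm cal}$ from $\mathcal D^0$.
> 2. Run the learner on $Z_{\rm train}$ to obtain $K_1,\dots,K_M$.
> 3. Compute the counts $N_i(t)$, the colours and $\bar\theta$.
> 4. Let $\hat t$ be the largest $t$ with $\overline{\mathrm{FDP}}(t)\le\alpha-\delta$, or $0$ if there is none.
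>
> Output: $R(\hat t)$.

## 3 FDR and FDP guarantees

We first establish validity, and then measure how conservative the bound is.

**Theorem 1.** *For any graph, learner and sampling rates, and any $\delta\in(0,1)$,*

$$P\big(\forall t\in\{1,\dots,M\}:\ \mathrm{FDP}(R(t))\le\overline{\mathrm{FDP}}(t)\big)\ge1-\delta.$$

*The output of Algorithm 1 satisfies $\mathrm{FDR}(R(\hat t))\le\alpha$.*

The proof uses two lemmas. The first is the conditioning argument of Blanchard et al. (2024), which yields independence when the calibration size is binomial.

**Lemma 2.** *Let $W=(A^*,Z_{\rm train})$. The list, the colours, the $j_a$ and $\ell+m$ are $W$-measurable. Given $W$, the masked false edges belong to $\mathcal D_{\rm cal}$ independently with probability $1-q$. Consequently,*

$$P(h_a=i\mid W)=q^{j_a}\binom{j_a}{i}\theta^{-i}\qquad\text{and}\qquad P(\bar\theta<\theta\mid W)\le\delta/2.\tag{3}$$

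*Proof.* Measurability follows from the definitions. Given $(A^*,X,\mathcal D^1)$, each false edge is independently a training, calibration or test pair, with probabilities $(1-\rho)w_0$, $\rho w_0$ and $1-w_0$. The variable $W$ further reveals only which of them are training pairs. This gives the independence statement, and hence the law of $h_a$.

Given $W$, the variable $\ell$ is a sum of $\ell+m$ independent Bernoulli variables with means at most $1/(1+\theta)$. Hoeffding's inequality gives the last claim. ∎

The second lemma bounds the bias uniformly in the number of false edges, including when $\theta$ is misspecified by a factor $s$.

**Lemma 3.** *Let $Q_s(j)=\sum_{i=0}^j(-s)^i\tau_i\binom ji$. For $j\ge1$ and $0\le s\le3/2$,*

$$|Q_1(j)|\le e^{-\lambda/2}\qquad\text{and}\qquad 1-Q_s(j)\le(1\vee s)+3e^{-\lambda/4}.$$

*Proof.* The Laguerre polynomials $\mathcal L_j(x)=\sum_i\binom ji(-x)^i/i!$ satisfy $|\mathcal L_j(x)|\le e^{x/2}$ for $x\ge0$ (Szegő, 1975, (7.21.3)). Pascal's rule and $\tau_{i+1}=\tau_i-e^{-\lambda}\lambda^i/i!$ give

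$$Q_s(j+1)=(1-s)Q_s(j)+se^{-\lambda}\mathcal L_j(s\lambda),\qquad Q_s(0)=1.$$

Taking $s=1$ proves the first inequality. For $0<s\le3/2$, iteration gives

$$|Q_s(j)-(1-s)^j|\le\frac{s\,e^{-\lambda(1-s/2)}}{1-|1-s|}\le3e^{-\lambda/4}.$$

Since $1-(1-s)^j\le1\vee s$, the second inequality follows. It is trivial for $s=0$. ∎

*Proof of Theorem 1.* We work conditionally on $W$. Fix $\lambda,u$ with $2^u\ge2B_{\lambda,\theta}$, and set

$$\xi_a=(1-e^{-\lambda/2})\mathbf 1\{j_a\ge1,h_a=0\}+(-\theta)^{h_a}\tau_{h_a}\mathbf 1\{h_a\ge1\}.$$

Then $|2^{-u}\xi_a|\le1/2$, and

$$\sum_{a\le t}\xi_a=(1-e^{-\lambda/2})V(t)-\widehat V_{\lambda,\theta}(t),\qquad\sum_{a\le t}\xi_a^2\le\Sigma_{\lambda,\theta}(t).\tag{4}$$

If $j_a=0$, then $\xi_a=0$. Otherwise, (3) and Lemma 3 give $E\xi_a=q^{j_a}(Q_1(j_a)-e^{-\lambda/2})\le0$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, it follows that

$$E\exp(2^{-u}\xi_a-4^{-u}\xi_a^2)\le1.$$

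Motifs of the same colour $c$ are disjoint, so their $\xi_a$ are independent. By the maximal inequality for nonnegative supermartingales, the variable

$$Y_c=\max_{0\le t\le M}\ \sum_{a\le t,\ a\text{ of colour }c}(2^{-u}\xi_a-4^{-u}\xi_a^2)$$

satisfies $P(Y_c\ge y)\le e^{-y}$, and hence $E(Y_c-y)_+\le e^{-y}$, for $y\ge0$. By Markov's inequality and convexity, for every integer $b\ge0$,

$$P\Big(2^{-b}\sum_{c\le2^b}Y_c\ge y+1\Big)\le E\Big(2^{-b}\sum_{c\le2^b}Y_c-y\Big)_+\le e^{-y}.$$

Take $y=\log(2/\delta)+2\log((\lambda+1)(u+1)(b+2))$. These probabilities sum to at most $\delta/2$ over $(\lambda,u,b)$. Outside the corresponding events, choosing $2^b=\chi(t)$ and using (4) gives

$$(1-e^{-\lambda/2})V(t)\le\widehat V_{\lambda,\theta}(t)+2^{-u}\Sigma_{\lambda,\theta}(t)+2^u\chi(t)L_{\lambda,u}(t)$$

for all $t$ and all $\lambda,u$ with $2^u\ge2B_{\lambda,\theta}$.

Suppose also that $\theta\le\bar\theta$, which fails with probability at most $\delta/2$. Then these pairs $(\lambda,u)$ include all those in (2), and the right side is at most $U_{\lambda,u}(t)$. Dividing by $1\vee|R(t)|$ proves the uniform bound. Finally, $\mathrm{FDP}(R(\hat t))\le\alpha-\delta$ with probability at least $1-\delta$, so its expectation is at most $\alpha$. ∎

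We turn to accuracy. Let $t$ be any $W$-measurable position in the list. In particular, it may be chosen by an oracle who knows the graph. Define the *effective number of discoveries* $\nu$ and, for $s\in[1,3/2]$, the *excess* of the bound:

$$\nu=\frac{E[\,|R(t)|\mid W]}{\chi(t)},\qquad \mathrm{Exc}_s=E\Big[\big(\overline{\mathrm{FDP}}(t)-s\,\mathrm{FDP}(R(t))\big)_+\mathbf 1\{\bar\theta\le s\theta\}\ \Big|\ W\Big].$$

**Theorem 4.** *Suppose that $\nu\ge3$, and let $L_0=\log(e/\delta)+\log(2+\log_2\chi(t))$.*

*(i) There are $c,C>0$, depending only on $\theta$, such that*

$$\mathrm{Exc}_s\le C\exp\left(-c\,\frac{(\log\nu)^{3/2}}{\sqrt{k\wedge\log t}}\right)+CL_0\,\nu^{-c}.$$

*(ii) There is $C'$, depending only on $\theta$ and $k$, such that*

$$\mathrm{Exc}_s\le C'\sqrt{\frac{L_0+\log\log\nu}{\nu}}.$$

*Proof.* We condition on $W$ and omit the argument $t$. Put $r=E|R|=\sum_{a\le t}q^{j_a}$ and $v=EV\le r$.

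Within one colour, the contribution to $N_i$ is a sum of independent indicators, so its variance is at most its mean. Adding standard deviations over colours and applying Cauchy–Schwarz gives $\mathrm{Var}\,N_i\le\chi EN_i$. Likewise $\mathrm{Var}\,V\le\chi r$. The difference $|R|-V$ is $W$-measurable, so

$$P(|R|<r/2)\le 2E|V-v|/r\le2/\sqrt\nu.$$

Fix $\lambda,u$ with $2^u\ge2B_{\lambda,3\theta/2}$. Using (3), define $\gamma\ge1$ by

$$r\gamma=\sum_{i=0}^k2^i\tau_i^2(3\theta/2)^{2i}EN_i=\sum_{a\le t}q^{j_a}\Lambda(j_a),\qquad\Lambda(j)=\sum_{i=0}^j\tau_i^2(9\theta/2)^i\binom ji.$$

Then $E\Sigma_{\lambda,3\theta/2}\le r\gamma$. By Cauchy–Schwarz with weights $2^{-i}$, the variable $D=\sum_{i\ge1}\tau_i(3\theta/2)^i|N_i-EN_i|$ satisfies $ED\le\sqrt{\chi r\gamma}$.

For every $x\le s\theta$, (3) and Lemma 3 give

$$\widehat V_{\lambda,x}\le\sum_{a\le t,\ j_a\ge1}q^{j_a}\big(1-Q_{x/\theta}(j_a)\big)+D\le(s+3e^{-\lambda/4})v+D.$$

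On $\{\bar\theta\le s\theta\}$, the pair $(\lambda,u)$ is allowed in (2), and

$$U_{\lambda,u}-sV\le3e^{-\lambda/4}r+\tfrac32|V-v|+D+2^{-u}\Sigma_{\lambda,3\theta/2}+2^u\chi L_{\lambda,u}.$$

Use this inequality when $|R|\ge r/2$, and $\overline{\mathrm{FDP}}\le1$ otherwise. We obtain

$$\mathrm{Exc}_s\le7e^{-\lambda/4}+7\sqrt{\gamma/\nu}+2^{1-u}\gamma+2^{u+1}L_{\lambda,u}/\nu.\tag{5}$$

(i) Markov's inequality for the $i$-th factorial moment gives $\tau_i\le\lambda^i/i!$. Hence $B_{\lambda,x}\le e^{\lambda x}$. Moreover $\sum_iz^{3i}/(i!)^3\le e^{3z}$ for $z\ge0$, so

$$\Lambda(j)\le\sum_{i\ge0}\frac{(9\theta\lambda^2j/2)^i}{(i!)^3}\le\exp\big(5(\theta\lambda^2j)^{1/3}\big).\tag{6}$$

Write $y=\log\nu$, $\kappa=k\wedge\log t$ and $\zeta=\log(1/q)$, and note that $y\le\log t$. Choose

$$\lambda=\big\lfloor c_1\min(y,\ y^{3/2}\kappa^{-1/2})\big\rfloor,$$

where $c_1>0$ is small in terms of $\theta$. If $\lambda=0$, the claim follows from $\mathrm{Exc}_s\le1$ by enlarging $C$. Otherwise, consider two ranges of $j\le k$.

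- If $j\le2\zeta^{-1}\log t$, then $\lambda^2j\le(1\vee2\zeta^{-1})c_1^2y^3$. By (6), $\Lambda(j)\le\sqrt\nu$.
- If $j>2\zeta^{-1}\log t$, then $\lambda\le c_1\zeta j/2$. By (6), $\Lambda(j)\le e^{\zeta j/2}$, so $q^j\Lambda(j)\le1/t$.

Thus $r\gamma\le r\sqrt\nu+1$, and $\gamma\le2\sqrt\nu$. Also $B_{\lambda,3\theta/2}\le\sqrt\nu$, so we may choose $u$ with $2\nu^{3/4}\le2^u<4\nu^{3/4}$. The last three terms of (5) then sum to at most $C(L_0+\log y)\nu^{-1/4}$. Substituting $\lambda$ in the first term proves (i).

(ii) Since $\tau_i\le1$, both $\gamma$ and $B_{\lambda,3\theta/2}$ are at most $(1+9\theta/2)^k$. Let $L_1=L_0+\log\log\nu$. We may assume $L_1\le\nu$. Take $\lambda=\lceil2\log\nu\rceil$, and the least $u$ with $2^u\ge2B_{\lambda,3\theta/2}\vee\sqrt{\nu/L_1}$. Then $L_{\lambda,u}$ is at most a constant multiple of $L_1$, and (5) gives the claim. ∎

*Remark 1 (the factor $s$).* If $w_0$ is known, then $s=1$ is allowed. Otherwise, let $\pi_0$ be the proportion of false edges in $\mathcal D_{\rm test}$. When the number of masked pairs grows and $\pi_0$ stays bounded below, the law of large numbers gives $\bar\theta\sim m/\ell\sim\theta/\pi_0$. For $\pi_0>2/3$, one may therefore take $s$ slightly above $1/\pi_0$. The Benjamini–Hochberg procedure on edges loses the same factor, which tends to $1$ in sparse graphs.

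*Remark 2 (power).* By Markov's inequality, the conditional probability that $\bar\theta\le s\theta$ and $s\,\mathrm{FDP}(R(t))\le\alpha-\delta-\varepsilon$, but $\hat t<t$, is at most $\mathrm{Exc}_s/\varepsilon$. When the excess is small, Algorithm 1 thus recovers all the discoveries of an oracle threshold that works at a slightly lower level. If $t$ is polynomial in $\nu$, the excess is at most $CL_0$ times a negative power of $\nu$, whatever the size of the motifs.

## 4 Lower bounds

In this section, $w_0,w_1\in(0,1)$ and $\rho$ are fixed and known, and constants may depend on them. A procedure may use all of the observed data. An *instance* is a random pair $(A^*,X)$, of random size, together with a learner that lists disjoint motifs of size at most $k$. A guarantee that holds for this learner on every graph also holds on the instance, by conditioning.

**Theorem 5.**

*(i) For every $\varepsilon\in(0,1)$, there is $c>0$ with the following property. For all large $k$ and all $1\le r\le\exp(ck^{1/3})$, there is an instance on which:*

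- *the numbers of true and false motifs in $R(M)$ are Poisson variables, with means at least $r$ and at most $\varepsilon r$ respectively;*
- *any procedure $R$ whose FDR is at most $\alpha$ on every graph satisfies $\mathrm{TDR}(R)\le P(R\ne\emptyset)\le\alpha+\varepsilon$.*

*(ii) There are $c,C>0$ such that, whenever $C\le r\le e^{ck}$, there is an instance with the following property. Let $\bar F$ be any statistic satisfying $P(\mathrm{FDP}(R(M))\le\bar F)\ge3/4$ on every graph. Then, with probability at least $1/2$, we have $M\le e^{Ck}$, the set $R(M)$ contains at least $r/2$ true motifs, and*

$$\bar F-\mathrm{FDP}(R(M))\ge c\exp\left(-C\,\frac{(\log r)^{3/2}}{\sqrt k}\right).$$

In (i), selecting all of $R(M)$ would find every true motif with few errors, yet every valid procedure must almost always select nothing when $\alpha$ is small. On the event in (ii), $\nu\ge r/2$ at $t=M$, so the first term of Theorem 4(i) is optimal up to its constants.

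The proof compares two Poisson populations of motifs whose mixing measures have many equal moments. To both we add a large population of mostly false motifs. Almost all of these are refuted or never listed, so they add little to $R(M)$, but their fluctuations hide the remaining moments.

**Construction.** The graph consists of node-disjoint *blocks*, each a copy of a fixed shape with $k$ pairs, for example a path. The covariates identify the blocks, and all other pairs are false edges.

Each pair displays one of the symbols $1$, $0$ or $*$, for observed true, observed false or unobserved. A block thus displays a *word* in $\{1,0,*\}^k$. Let $f_1$ and $f_0$ be the laws of the symbol of a true and of a false edge. Set

$$\bar f=\frac{f_0+f_1}2,\qquad\langle f,f'\rangle=\sum_{z\in\{1,0,*\}}\frac{f(z)f'(z)}{\bar f(z)},\qquad\beta=\frac{\|f_1\|^2}{\langle f_0,f_1\rangle},\qquad f_\perp=\beta f_0-f_1.$$

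Both laws charge $*$, so $\beta$ is finite and positive. By construction, $\langle f_\perp,f_1\rangle=0$.

Let $p=f_1(1)^2/(\bar f(1)\|f_1\|^2)\in(0,1)$, and let $k_1=\lfloor(k+1)p\rfloor$, a mode of $\mathrm{Bin}(k,p)$. For large $k$, we have $k_1<k$. Let $\mathcal C$ be the set of words with $k_1$ ones and $k-k_1$ stars. Then

$$\frac{f_1^{\otimes k}(\mathcal C)^2}{\bar f^{\otimes k}(\mathcal C)}=\|f_1\|^{2k}P(\mathrm{Bin}(k,p)=k_1)\ge\frac{\|f_1\|^{2k}}{k+1}.\tag{7}$$

The learner lists the masked part of each block that has exactly $k_1$ observed true edges and no training false edge. Hence $R(M)$ corresponds to the blocks whose word lies in $\mathcal C$.

Fix $r\ge1$ and $\eta\in\{1,\frac12,\frac13,\dots\}$, and put $b_1=r/f_1^{\otimes k}(\mathcal C)$ and $b_2=\eta r/\bar f^{\otimes k}(\mathcal C)$. A finite measure $\mu$ on $[0,1]$ defines an instance as follows. For each configuration of a block with $j$ false and $k-j$ true edges, create an independent Poisson number of such blocks, with mean

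$$b_1\int(1-y)^{k-j}(\beta y)^j\,d\mu(y)+b_22^{-k}.$$

Arrange the blocks in uniformly random order. The word counts are then independent Poisson variables with means

$$I_\mu=b_1\int(f_1+yf_\perp)^{\otimes k}\,d\mu(y)+b_2\bar f^{\otimes k}.$$

Given these counts, the law of the remaining data does not depend on $\mu$. The number of true motifs in $R(M)$ is Poisson with mean

$$T_\mu=r\int(1-y)^k\,d\mu(y)+b_22^{-k}f_1^{\otimes k}(\mathcal C),\tag{8}$$

and the number of false ones is Poisson with mean $I_\mu(\mathcal C)-T_\mu$.

Given their number, the blocks are i.i.d., with a law invariant under permutations of the $k$ positions. Therefore, given the data, each motif of $R(M)$ is true with probability $T_\mu/I_\mu(\mathcal C)$. Every other listed motif is false.

**Lemma 6.** *There is $c_0>0$ such that, for all large $k$, all $r,\eta$ as above and all integers $1\le d\le k$, there are measures $\mu,\mu'$ with the following properties. Write $\omega=4(k+1)re^{-d}/\eta$.*

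*(a) $\mu$ has mass at most $2$, and $r\le T_\mu\le I_\mu(\mathcal C)\le(1+3\eta)r$.*

*(b) The laws of the data under $\mu$ and $\mu'$ are within $\sqrt\omega$ in total variation, and $|I_\mu(\mathcal C)-I_{\mu'}(\mathcal C)|\le\sqrt{\omega r}$.*

*(c) $T_\mu-T_{\mu'}\ge rP(|S|\ge d+d/\eta)$, where $S$ is a sum of $k$ i.i.d. symmetric $\{-1,0,1\}$-valued variables, with $\mathrm{Var}\,S=\sigma^2=c_0\sqrt{kd}$.*

*Proof.* Let $Y=2c_0\sqrt{d/k}$, with $c_0\le1/2$ to be chosen small. For an integer $N\ge1$, the Fejér probability measure on the circle has Fourier coefficients $(1-|n|/N)_+$. Let $\Phi_N$ be its image under $\varphi\mapsto y=Y(1-\cos\varphi)/2$. With $\delta_0$ the point mass at $0$, set

$$\mu=\delta_0+\eta\Phi_d,\qquad\mu'=(1+\eta)\Phi_{d+d/\eta}.$$

Both measures have mass $1+\eta\le2$. On the circle, their difference has Fourier coefficients

$$1\wedge\frac{\eta(|n|-d)_+}{d},\qquad n\in\mathbb Z.\tag{9}$$

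(a) For $z\in\{1,*\}$, let $g(z)=f_\perp(z)/f_1(z)\ge-1$. Orthogonality means that $pg(1)+(1-p)g(*)=0$. Since $|k_1-kp|\le1$, for $y\le Y$ and small $c_0$,

$$\frac{(f_1+yf_\perp)^{\otimes k}(\mathcal C)}{f_1^{\otimes k}(\mathcal C)}=(1+yg(1))^{k_1}(1+yg(*))^{k-k_1}\le e^{Y|g(1)-g(*)|}\le2.$$

Thus $I_\mu(\mathcal C)\le r+2\eta r+\eta r$. The atom at $0$ gives $T_\mu\ge r$.

(b) Let $m_i=\int y^i\,d(\mu-\mu')$, so that $|m_i|\le2Y^i$. As $y^i$ is a trigonometric polynomial of degree $i$ in $\varphi$, (9) gives $m_i=0$ for $i\le d$.

Expand $(f_1+yf_\perp)^{\otimes k}$ into its $2^k$ mutually orthogonal tensors. With $G=\|f_\perp\|^2/\|f_1\|^2$, and using (7),

$$\sum_{\rm words}\frac{(I_\mu-I_{\mu'})^2}{b_2\bar f^{\otimes k}}=\frac{b_1^2}{b_2}\|f_1\|^{2k}\sum_{i>d}\binom kiG^im_i^2\le\frac{4(k+1)r}{\eta}\sum_{i>d}\Big(\frac{ekGY^2}{d}\Big)^i.$$

Here $ekGY^2/d=4eGc_0^2\le1/e$ for small $c_0$, so the right side is at most $\omega$.

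We have $I_{\mu'}\ge b_2\bar f^{\otimes k}$, and the Kullback–Leibler divergence between Poisson laws of means $a$ and $b$ is at most $(a-b)^2/b$. Pinsker's inequality gives the first claim. Cauchy–Schwarz over $\mathcal C$ gives the second, since $b_2\bar f^{\otimes k}(\mathcal C)\le r$.

(c) Let the steps of $S$ take each of the values $\pm1$ with probability $Y/4$. Then $\mathrm{Var}\,S=kY/2=\sigma^2$, and

$$(1-y)^k=\big(1-\tfrac Y2+\tfrac Y2\cos\varphi\big)^k=E\cos(\varphi S).$$

By (8) and (9), $T_\mu-T_{\mu'}=rE[1\wedge\eta(|S|-d)_+/d]$, which gives the claim. ∎

*Proof of Theorem 5.* In both parts, the instance is the one defined by $\mu$.

(i) Take $\eta=1/\lceil16/\varepsilon\rceil$ and $d=\lfloor2ck^{1/3}\rfloor$. The first assertion follows from Lemma 6(a).

As $k\to\infty$, we have $\omega\to0$ uniformly in $r\le\exp(ck^{1/3})$. Also $\sigma\to\infty$ and $d^2/\sigma^2\le(2c)^{3/2}/c_0$. The steps of $S$ are bounded, so $S/\sigma$ is asymptotically standard normal. For small $c$ and large $k$, it follows that $P(|S|\ge d+d/\eta)\ge1-\eta$.

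Lemma 6 now gives $T_{\mu'}\le4\eta r$ and $I_{\mu'}(\mathcal C)\ge r/2$. Under $\mu'$, every listed motif is therefore false with conditional probability at least $1-8\eta\ge1-\varepsilon/2$ given the data. Hence

$$\alpha\ge(1-\varepsilon/2)P_{\mu'}(R\ne\emptyset).$$

For large $k$, this yields $P_\mu(R\ne\emptyset)\le\alpha+\varepsilon/2+\sqrt\omega\le\alpha+\varepsilon$.

(ii) Take $\eta=1$ and $d=\lceil\log(400(k+1)r)\rceil$, so that $\sqrt\omega\le1/10$. By choosing $c$ small and then $C$ large, we may assume that $d/k$ is as small, and $r$ and $k$ as large, as needed.

Let $J=\lceil32d^2/\sigma^2\rceil$. Since $\sigma^2\ge4$ and $\sigma^4=c_0^2kd\ge128d^2$, we have $2J\le\sigma^2\le k$. Split the steps of $S$ into $J$ groups of at least $k/(2J)$ steps each. A group sum is symmetric, has variance $v\ge\sigma^2/(2J)\ge1$, and has fourth moment at most $3v^2+v\le4v^2$. By the Paley–Zygmund inequality, it is at least $\sqrt v/2$ with probability at least $9/128>1/15$. If this happens in every group, then $S\ge\sigma\sqrt{J/8}\ge2d$. Therefore

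$$T_\mu-T_{\mu'}\ge r\gamma,\qquad\text{where}\quad\gamma=15^{-J}\ge c_2\exp\big(-C_2(\log r)^{3/2}/\sqrt k\big).$$

Here $c_2,C_2$ depend only on $c_0$, because $(\log(k+1))^{3/2}/\sqrt k$ is bounded. As $\log r\le ck$ with $c$ small, $\gamma\ge c_2r^{-1/4}$. So $r\gamma^2$ is as large as needed.

Let $T$ be the number of true motifs in $R(M)$, and let $\underline T=(1-\bar F)|R(M)|$. Validity gives $P_{\mu'}(\underline T\le T)\ge3/4$. The Poisson means $T_{\mu'}$, $T_\mu$ and $I_\mu(\mathcal C)$ are at most $4r$. By Chebyshev's inequality, the observable event

$$\{\underline T\le T_{\mu'}+r\gamma/4\}$$

has probability at least $0.74$ under $\mu'$, and hence at least $0.64$ under $\mu$.

Under $\mu$, each of the events $\{T\ge T_\mu-r\gamma/4\}$, $\{|R(M)|\le5r\}$ and $\{M\le e^{Ck}\}$ has probability at least $0.99$. The first two follow from Chebyshev's inequality. The third follows from Markov's inequality, since the mean number of blocks is at most $2b_1(1+\beta)^k+b_2=re^{O(k)}$.

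All four events hold together with probability greater than $1/2$. On their intersection, $T\ge r/2$ and

$$\bar F-\mathrm{FDP}(R(M))=\frac{T-\underline T}{|R(M)|}\ge\frac{\gamma}{10}.\qquad∎$$

*Remark 3.* Fix $\delta\le1/4$ and known rates, and let $\varepsilon\ge e^{-k}$ be small. By Theorems 4(i) and 5(ii), the number of disjoint discoveries needed in the worst case to certify the FDP within $\varepsilon$ is

$$\exp\Big(\Theta\big(k^{1/3}\log^{2/3}(1/\varepsilon)\big)\Big).$$

In particular, also using true edges for calibration cannot improve the order of this exponent.

## 5 Discussion

**Comparison to Blanchard et al. (2024) and later work.** The model and the conditioning on $W$ come from that paper. Its FDP bound rests on the universal law of conformal $p$-values (Gazin et al., 2023); see Song et al. (2026) for more recent uniform bounds. For motifs, the law of the counts $N_i$ depends on the unknown $j_a$, so that law is not available. We instead use supermartingales, as Katsevich and Ramdas (2020) do for single hypotheses, and a colouring argument in the manner of Janson (2004).

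Du et al. (2025) and Lunde et al. (2026) treat more general missingness for exchangeable networks, with individual pairs as targets. The conformal methods for multi-hop queries of Horchidan et al. (2026) and Lin et al. (2026) calibrate on a sample of whole queries with known answers.

**Comparison to Polyanskiy et al. (2017).** The estimator $\widehat V_{\lambda,x}$ is not new. The alternating sum is that of Good and Toulmin (1956). Its smoothing is due to Orlitsky et al. (2016), and the use of Laguerre polynomials for the bias also comes from that line of work. Related unsmoothed corrections are used for decoy pairs in cross-linking mass spectrometry (Walzthoeni et al., 2012) and for subgraph counts in noisy networks (Chang et al., 2022).

Polyanskiy et al. (2017) estimate the probability of a given $k$-bit string from i.i.d. corrupted strings; see also De et al. (2017). When bits are *erased*, the sample complexity is polynomial in $1/\varepsilon$, uniformly in $k$. When bits are *flipped*, it is $\exp(\Theta(k^{1/3}\log^{2/3}(1/\varepsilon)))$.

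Double standard sampling only erases, so one might expect the first rate. Theorem 5 shows that the second one applies. The reason is that the FDP measures errors against the number of discoveries, which may be exponentially smaller than the number of candidates. Poissonization and moment matching are standard tools for such lower bounds (Wu and Yang, 2019). What is specific to this problem is the added population and the choice of $\mathcal C$ in (7), which let it hide the signal in every word while contributing few discoveries.

**Limitations.** The constants are not optimized, and the upper and lower exponents match only up to constants. The graphs in Theorem 5 are exponentially large in $k$, which Theorem 4(i) shows to be unavoidable for disjoint motifs. Some division by the overlap is needed in $\nu$, since repeating each motif $\Delta$ times adds no information. However, $\chi(t)$ also counts overlaps among refuted motifs. We leave open whether it can be replaced by a quantity that depends only on the selected motifs and on those with few calibration edges.
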